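# Horizon-uniform error bounds for relaxed balance constraints with random demand and Lipschitz recourse

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimization, Lagrangian relaxation, Duality gap, Dynamic programming, Stein's method

**Abstract.** We bound the error made when an almost sure balance constraint, linking $N$ small units over $T$ stages, is replaced by its conditional expectation given the common noise. Private noises are independent, imbalances go to a convex Lipschitz recourse, and the demand has independent innovations of order $N$. We also assume that the demand of one stage changes the value of one unit's state by a bounded amount, which holds for bounded reservoirs and for thermal units. For convex units and innovations with densities $O(1/N)$, the error is $O(N^{1/4})$ per stage, uniformly in $T$, and this exponent is optimal under these assumptions. For nonconvex units, Gaussian innovations and one constraint per stage, it is $O(N^{1/3})$. Both bounds improve on the usual $\sqrt N$ without nondegeneracy, smoothness or mixing assumptions.

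## 1. Introduction

Large production systems consist of many small units tied together by a balance constraint that must hold in every scenario. A typical problem reads

$$
\begin{aligned}
v=\inf\quad&\mathbb E\Big[L^0(y,u^0)+\sum_{i=1}^N L^i(u^i)\Big],&&\text{(1a)}\\
\text{s.t.}\quad& y_t+\sum_{i=1}^N\theta^i_t=d_t\quad\text{a.s.},\qquad t\in[\![1,T]\!].&&\text{(1b)}
\end{aligned}
$$

Here unit $i$ has control $u^i$ and production $\theta^i_t$, the demand is $d_t$, and $y_t$ is left to a recourse system. Dual Approximate Dynamic Programming (DADP) [2,14] chooses σ-algebras $\mathcal B=(\mathcal B_t)$ and weakens (1b) into

$$\mathbb E\Big[y_t+\sum_{i=1}^N\theta^i_t-d_t\Bigm|\mathcal B_t\Big]=0. \tag{2}$$

This gives a lower bound $v(\mathcal B)$ on $v$.

Leclère [13] proved, under continuity assumptions, that such relaxations epi-converge when the σ-algebras Kudo-converge to the full information. That limit is out of reach when each unit has its own noise, because a multiplier that follows $N$ private noises defeats the purpose of decomposition. At best, $\mathcal B_t$ approaches the σ-algebra $\mathcal G_t$ of the common noise and the demand. The error that remains is $v-v(\mathcal G)$, and we ask how it grows with $N$ and $T$. In the absence of private noise, it is the Lagrangian duality gap.

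Shapley–Folkman estimates of duality gaps grow with the number of dualized constraints, hence with the size of the scenario tree [1,9]. Averaging over the units gives errors of order $\sqrt N$. See Brown and Zhang [6] for shared signals, and Zhang et al. [19] for heterogeneous units and average costs. With a deterministic budget this order can be attained [17]. Bounded errors are known under nondegeneracy conditions [7], supplemented by local stability for average costs [12], and when the coupling is a smooth cost [4,16]. We know of no earlier bound below $\sqrt N$ per stage that is uniform in $T$ and free of such conditions.

We obtain such bounds from the randomness of the demand. We assume independent private noises, a convex Lipschitz recourse and bounded *exposure* (Definition 1). The last condition holds if each unit can be steered at bounded cost toward any other trajectory of that unit. For demand innovations of order $N$, the errors per stage are as follows.

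- For convex units and densities $O(1/N)$, the error is $O(N^{1/4})$ (Theorem 3).
- This order is attained. Even for steerable convex units the error can be of order $N^{1/6}$, so no constant bound holds uniformly in $T$ for this class of densities (Theorem 8).
- For nonconvex units and Gaussian innovations, the error is $O(N^{1/3})$, with a logarithmic factor if there are several constraints per stage (Theorem 5).

The proofs evaluate the exact Bellman functions along a relaxed solution, of which each unit runs its own copy. Related ideas are the independent randomization of units in [4], the virtual trajectories of Hong et al. [11], and the use of Stein's method for mean-field models [18]. The smoothing effect of a random right-hand side is familiar from integer recourse [15].

Section 2 describes the model and Section 3 proves the upper bounds. Section 4 gives classes of problems with bounded exposure, followed by the lower bounds. Section 5 returns to DADP.

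### Notation

We write $[\![a,b]\!]$ for the integers from $a$ to $b$, $a^\pm=\max(\pm a,0)$, and $u_{\le t}=(u_1,\dots,u_t)$. The oscillation of a function is $\operatorname{osc}k=\sup k-\inf k$. The letter $C$, and $O(\cdot)$ inside proofs, stand for constants depending only on the number $m$ of constraints per stage.

## 2. Problem statement

The common noise $w=(w_t)$ and the private noises $\xi^i=(\xi^i_t)$ take values in Polish spaces and may have any dependence in time. The demand $d_t\in\mathbb R^m$ is integrable. A uniform variable $\omega^0$ is available for randomization. We assume that $\omega^0,w,\xi^1,\dots,\xi^N$ and the $mT$ coordinates $d_{t,j}$ are mutually independent. We set

$$\mathcal F_t=\sigma(\omega^0,w_{\le t},\xi_{\le t},d_{\le t}),\qquad \mathcal G_t=\sigma(w_{\le t},d_{\le t}).$$

At stage $t$, unit $i\in[\![1,N]\!]$ chooses $u^i_t$ in an admissible set $U^i_t(u^i_{<t},\xi^i_{\le t},w_{\le t})$. This set is nonempty after any admissible past and lies in a fixed bounded subset of a Euclidean space. The unit produces

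$$\theta^i_t=\theta^i_t(u^i_{\le t},\xi^i_{\le t},w_{\le t})\in[-1,1]^m$$

and has a bounded total cost $L^i(u^i,\xi^i,w)$. We call it *convex* if, for fixed noises, its admissible control sequences form a convex set, $L^i$ is convex and the $\theta^i_t$ are affine. The units may all be different.

The recourse system has controls $u^0_t$ of the same kind, no private noise, and a convex set of admissible sequences for each $w$. It can supply any $y_t\in\mathbb R^m$. Its cost $L^0(y,u^0,w)$ is convex in $(y,u^0)$, bounded when $y=0$, and $\Lambda$-Lipschitz in each coordinate of $y$, with $\Lambda>0$. The simplest case is the imbalance penalty $\Lambda\sum_t|y_t|_1$. The recourse may also contain storage of any size.

All functions and all graphs of admissible sets are Borel. A *policy* is an admissible $(\mathcal F_t)$-adapted process $(u,y)$ with $|y_t-d_t|_\infty\le N$, a bound that (1b) implies. The values $v$ and $v(\mathcal B)$ are the infima of (1a) over the policies satisfying (1b) and (2) respectively.

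**Remark 1.** The variable $d_t$ should be read as the innovation of the demand. A bounded forecast depending on $w_{\le t}$ can be added to it by translating $y_t$.

## 3. Error bounds

### 3.1. Preliminaries

*Bellman functions.* A history $H_t$ lists the noises $(w,\xi)$ and the admissible decisions $(u,y)$ up to stage $t$. The state before the decision at stage $t$ is $x_t=(H_{t-1},w_t,\xi_t)$. It splits into

$$x^0_t=(w_{\le t},u^0_{<t},y_{<t}),\qquad x^i_t=(\xi^i_{\le t},u^i_{<t}),\quad i\in[\![1,N]\!].$$

Let $J_T$ be the total cost. Going backward, define

$$\psi_t(x;d)=\inf\Big\{J_t(x,u_t,y_t)\Bigm| u_t\text{ admissible},\ y_t+\sum_i\theta^i_t=d\Big\},\qquad \bar\psi_t(x)=\mathbb E\,\psi_t(x;d_t).$$

Then $J_{t-1}$ is the integral of $\bar\psi_t$ against the law of $(w_t,\xi_t)$ given the past noises.

By finite-horizon dynamic programming in Borel models [3, Ch. 8], these functions are universally measurable, they are the optimal values from the corresponding histories, and randomization does not lower them. In particular $J_0=v$. By backward induction, $\psi_t(x;\cdot)$ is $\Lambda$-Lipschitz in each coordinate. If all units are convex it is also convex, since expectation and partial minimization preserve joint convexity.

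**Definition 1.** Two states are *neighbors* if they differ only in one component $x^i$ with $i\ge1$. The problem has *exposure at most $\kappa$* if

$$\operatorname{osc}\big(\psi_t(x;\cdot)-\psi_t(x';\cdot)\big)\le\kappa$$

for all $t$ and all neighbors $x,x'$.

Section 4 bounds the exposure directly from the data.

*Comparison along a trajectory.* A *trajectory* is a process of noises $(w,\xi)$ and admissible decisions $(u,y)$, on any probability space, such that $y$ is integrable and the law of $(w_t,\xi_t)$ given $H_{t-1}$ is the one prescribed by the model. It is not asked to meet any demand. Its total production is $F_t=y_t+\sum_i\theta^i_t$. The next lemma is the usual telescoping of the Bellman equation.

**Lemma 1.** *For a trajectory with expected cost $c$,*

$$v\le c+\sum_{t=1}^T\mathbb E\big[\bar\psi_t(x_t)-\psi_t(x_t;F_t)\big].$$

**Proof.** We have $\mathbb E J_{t-1}(H_{t-1})=\mathbb E\bar\psi_t(x_t)$ and $J_t(H_t)\ge\psi_t(x_t;F_t)$. Subtract and sum over $t$. □

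*Independent copies of a relaxed policy.* Let $(\zeta_t,z_t)$, $t\in[\![1,T]\!]$, be independent pairs, with $z_t$ distributed as $d_t$. Given a policy $\pi$, we build a trajectory as follows.

Draw $w$ and $\zeta=(\zeta_t)$ independently, and let $\mathcal H=\sigma(w,\zeta)$. Given $\mathcal H$, draw fictitious demands $z^k_t$ from the law of $z_t$ given $\zeta_t$, independently over $t$ and $k\in[\![0,N]\!]$. Draw also $N+1$ independent copies of $(\omega^0,\xi^1,\dots,\xi^N)$. *Run $k$* is the result of applying $\pi$ to $w$, to $z^k$ and to the $k$-th copy. Each run has the law of the original system under $\pi$.

In the trajectory, unit $i$ has the noise and the controls that it has in run $i$. The recourse decisions $(u^0,y)$ are the conditional expectations, given $\mathcal H$, of those of run $0$.

**Lemma 2.** *Assume either that $\pi$ satisfies (2) for $\mathcal G$, or that $\zeta_t=\chi(z_t)$ for some map $\chi$ and $\pi$ satisfies (2) for $\mathcal B_t=\sigma(w_s,\chi(d_s):s\le t)$. Then the construction gives a trajectory whose expected cost is at most that of $\pi$, and*

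1. *$x^0_t$ and $y_t$ are $\mathcal H$-measurable, and the pairs $(x^i_t,\theta^i_t)$, $i\in[\![1,N]\!]$, are independent given $\mathcal H$;*
2. *$x_t$ is independent of $(\zeta_t,z^0_t,\dots,z^N_t)$;*
3. *$\mathbb E[F_t\mid\mathcal H]=\mathbb E[z^0_t\mid\zeta_t]$.*

**Proof.** The averaged decisions at stage $t$ depend only on $(w_{\le t},\zeta_{\le t})$. They are admissible by convexity, and Jensen's inequality shows that averaging does not increase $\mathbb EL^0$. Each unit keeps its expected cost. All decisions are non-anticipative and the $N$ retained noises come from independent copies, so we have a trajectory. Items 1 and 2 follow from the construction.

The runs are identically distributed given $\mathcal H$. Hence $\mathbb E[F_t\mid\mathcal H]=\mathbb E[F^0_t\mid\mathcal H]$, where $F^0_t$ is the total production in run $0$. In the first case, (2) gives $\mathbb E[F^0_t\mid w,\zeta,z^0]=z^0_t$. In the second, it gives $\mathbb E[F^0_t-z^0_t\mid\mathcal H]=0$. Both imply item 3. □

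Taking $\zeta_t=z_t$ and using only the Lipschitz property of $\psi_t$, Lemmas 1 and 2 yield the classical order

$$v-v(\mathcal G)\le m\Lambda T\sqrt N. \tag{3}$$

### 3.2. Main result

We allow the relaxation to observe the demand only approximately. For $\delta>0$, let $\chi(d)=(\lfloor d_j/\delta\rfloor)_{j\le m}$ and $\mathcal G^\delta_t=\sigma(w_s,\chi(d_s):s\le t)$. For $\delta=0$, let $\chi$ be the identity, so that $\mathcal G^0=\mathcal G$.

**Theorem 3.** *Assume that the units are convex, that the exposure is at most $\kappa$, and that each $d_{t,j}$ has a density bounded by $1/\sigma$. Then, for all $\delta\ge0$,*

$$0\le v-v(\mathcal G^\delta)\le mT\left(3\sqrt{\frac{\Lambda\kappa}{\sigma}}\;N^{3/4}+\frac{2\Lambda\delta(\delta+\sqrt N)}{\sigma}\right).$$

For $\sigma$ of order $N$ and $\delta\le N^{5/8}$, the error is $O(N^{1/4})$ per stage.

**Proof.** Take a policy satisfying (2) for $\mathcal G^\delta$, and apply Lemma 2 with $\zeta_t=\chi(z_t)$. By Lemma 1, it is enough to bound $\mathbb E[\bar\psi(x)-\psi(x;F)]$ at a fixed stage, whose index we drop. Put $z=z^0$, $\hat z=\mathbb E[z\mid\zeta]$ and

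$$e=F-\hat z=\sum_i\big(\theta^i-\mathbb E[\theta^i\mid\mathcal H]\big).$$

Since $x$ and $z$ are independent, the quantity to bound is

$$\mathbb E\big[\psi(x;z)-\psi(x;\hat z)\big]+\mathbb E\big[\psi(x;\hat z)-\psi(x;\hat z+e)\big]. \tag{4}$$

*First term.* It vanishes if $\delta=0$. Otherwise, replace $z_j$ by $\hat z_j$ one coordinate at a time. Given $x$ and the other coordinates, $\psi$ is a convex function $g$ of coordinate $j$, with slopes in $[-\Lambda,\Lambda]$. Conditionally on a cell of the grid, the mean of $g(z_j)-g(\hat z_j)$ is at most $\delta$ times the increase of the slope in that cell. Each cell has probability at most $\delta/\sigma$, and the increases sum to at most $2\Lambda$. So the first term is at most $2m\Lambda\delta^2/\sigma$.

*Second term.* Fix $R>0$, let $\mathbf 1_j$ be the $j$-th basis vector, and set

$$D_j^{\pm}=\pm\frac{\psi(x;\hat z\pm R\mathbf 1_j)-\psi(x;\hat z)}{R}.$$

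A subgradient $p$ of $\psi(x;\cdot)$ at $\hat z$ satisfies $D^-_j\le p_j\le D^+_j$. Therefore

$$\psi(x;\hat z)-\psi(x;\hat z+e)\le-p\cdot e\le\sum_j\big(D^+_je_j^--D^-_je_j^+\big).$$

Condition on $\mathcal H$. Then $e_j$ is centered with variance at most $N$. Thus $e_j^+$ and $e_j^-$ have the same mean, at most $\sqrt N/2$, and each has variance at most $N$.

Moreover $D^\pm_j$ is a function of the independent variables $x^1,\dots,x^N$. By Definition 1, changing one of them changes $D^\pm_j$ by at most $\kappa/R$. The Efron–Stein inequality for bounded differences [5, Cor. 3.2] bounds its variance by $N\kappa^2/(4R^2)$. Writing each mean of a product as a product of means plus a covariance, and using $D_j^+\ge D_j^-$, we get

$$\mathbb E\big[D^+_je_j^--D^-_je_j^+\big]\le\frac{\sqrt N}{2}\,\mathbb E\big[D^+_j-D^-_j\big]+\frac{N\kappa}{R}.$$

Now condition instead on $x$ and the other coordinates of $\hat z$, and let $g$ be as above. Its second derivative is a positive measure of mass at most $2\Lambda$, and

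$$D^+_j-D^-_j=\int\Big(1-\frac{|s-\hat z_j|}{R}\Big)^+g''(ds).$$

As $|\hat z_j-z_j|\le\delta$, we have $\mathbb P(|s-\hat z_j|<R)\le2(R+\delta)/\sigma$ for every $s$. Hence $\mathbb E[D^+_j-D^-_j]\le4\Lambda(R+\delta)/\sigma$, and the second term of (4) is at most

$$m\left(\frac{2\Lambda\sqrt N(R+\delta)}{\sigma}+\frac{N\kappa}{R}\right).$$

Taking the infimum over $R$, and using $2\sqrt2\le3$, ends the proof. □

### 3.3. Nonconvex units

Without convexity, $\psi_t(x;\cdot)$ may oscillate at every scale and the previous argument fails. We shall give the units slightly different fictitious demands, and show by Stein's method that their total production is nearly Gaussian and nearly independent of the state.

In this subsection $d_t\sim\mathcal N(0,\sigma^2I_m)$ and the exposure is at most $\kappa$. We set

$$M=\kappa+\Lambda\quad\text{if }m=1,\qquad M=(\kappa+\Lambda)\log(\mathrm e+\sigma)\quad\text{if }m\ge2.$$

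**Lemma 4.** *Let $\sigma\ge1$ and fix $t$. There is a measurable map $f(x,z)\in\mathbb R^m$, continuously differentiable in $z\in\mathbb R^m$, such that*

1. *$\big|\operatorname{div}f(x,z)-z\cdot f(x,z)-\psi_t(x;\sigma z)+\bar\psi_t(x)\big|\le C\Lambda(1+|z|)/\sigma$;*
2. *$|f|+|\nabla f|\le C\Lambda\sigma$;*
3. *if $x,x'$ are equal or neighbors and $|z-z'|_\infty\le2/\sigma$, then*
$$|f(x,z)-f(x',z')|+|\nabla f(x,z)-\nabla f(x',z')|\le CM.$$

**Proof.** Let $h_x(z)=\psi_t(x;\sigma z)$ and let $\gamma$ be a standard Gaussian vector.

For $m=1$, the bounded solution of $f'-zf=h-\mathbb Eh(\gamma)$ is linear in $h$. By [8, Lemma 2.4], the sup norms of $f$, $f'$ and $f''$ are at most $2\operatorname{Lip}h$, and those of $f$ and $f'$ are at most $2\operatorname{osc}h$. Apply this to $h_x$ and to $h_x-h_{x'}$.

For $m\ge2$, let $P_sh(z)=\mathbb Eh(\mathrm e^{-s}z+\sqrt{1-\mathrm e^{-2s}}\,\gamma)$ be the Ornstein–Uhlenbeck semigroup, and set

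$$f(x,\cdot)=-\int_{s_0}^\infty\nabla P_sh_x\,ds,\qquad s_0=\sigma^{-4}.$$

Then $\operatorname{div}f-z\cdot f=P_{s_0}h_x-\bar\psi_t(x)$. Item 1 follows from $|P_{s_0}h_x-h_x|(z)\le\Lambda\sigma(s_0|z|_1+m\sqrt{2s_0})$.

Let $a_s=(\mathrm e^{2s}-1)^{-1/2}$. Gaussian integration by parts gives

$$|\nabla P_sh_x|\le C\Lambda\sigma \mathrm e^{-s},\qquad|\nabla^2P_sh_x|\le C\Lambda\sigma a_s,$$

and, for bounded $k$,

$$|\nabla P_sk|\le Ca_s\operatorname{osc}k,\qquad|\nabla^2P_sk|\le Ca_s^2\operatorname{osc}k.$$

We have $\int_0^\infty a_s\,ds=\pi/2$, which proves item 2, and $\int_{s_0}^\infty a_s^2\,ds\le C\log(\mathrm e+\sigma)$. Finally,

$$P_sh_x(\cdot+z-z')-P_sh_{x'}=P_sk,\qquad k=h_x\big(\cdot+\mathrm e^{-s}(z-z')\big)-h_{x'}.$$

Since $\operatorname{osc}k\le\kappa+4m\Lambda$, item 3 follows. □

**Theorem 5.** *Assume that $d_t\sim\mathcal N(0,\sigma^2I_m)$ and that the exposure is at most $\kappa$. The units need not be convex. Then*

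$$0\le v-v(\mathcal G)\le C\,T\left(\frac{\Lambda M^2N^2}{\sigma}\right)^{1/3}.$$

**Proof.** If $NM\ge\Lambda\sigma^2$, then $\sigma\le\sqrt N(M/\Lambda)^2$ because $M\ge\Lambda$, and the claim follows from (3). Otherwise $\sigma\ge\sqrt N$, and we set

$$r=\Big(\frac{NM}{\Lambda\sigma^2}\Big)^{1/3}<1,\qquad\rho=\sqrt{1-r^2}.$$

Take a policy satisfying (2) for $\mathcal G$. Apply Lemma 2 with

$$z^k_t=\sigma(\rho\zeta_t+r\gamma^k_t),$$

where all $\zeta_t$ and $\gamma^k_t$ are independent standard Gaussian vectors.

Fix $t$, condition on $w$ and on the $\zeta_s$ with $s\ne t$, and drop the index $t$. Let $\mathbb E_\zeta$ denote expectation given also $\zeta_t=\zeta$. By Lemma 2,

$$W:=\frac F\sigma=\rho\zeta+\frac1\sigma\Big(\sum_i\theta^i-\mu(\zeta)\Big),\qquad\mu(\zeta)=\mathbb E_\zeta\sum_i\theta^i.$$

Below, $f$ is given by Lemma 4 and is evaluated at $(x,W)$ unless stated otherwise.

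The conditional law of $(x,\theta^1,\dots,\theta^N)$ depends on $\zeta$ only through the Gaussian densities of $z^1,\dots,z^N$. Differentiating these densities gives

$$\partial_j\mu=\frac\rho r\sum_i\mathbb E_\zeta[\gamma^i_j\theta^i], \tag{5}$$

$$\frac{\partial}{\partial\zeta_j}\mathbb E_\zeta f_j=\rho\,\mathbb E_\zeta\partial_jf_j-\frac1\sigma\,\partial_j\mu\cdot\mathbb E_\zeta\nabla f_j+\frac\rho r\sum_i\mathbb E_\zeta[\gamma^i_jf_j]. \tag{6}$$

We show that the last two terms of (6) almost cancel. Fix $i$ and replace run $i$ by a conditionally independent copy. This turns $(x,W,\theta^i)$ into $(x',W',\theta')$, with $W-W'=(\theta^i-\theta')/\sigma$. By item 3 of Lemma 4,

$$f_j(x,W)=f_j(x,W')+\frac{\theta^i-\theta'}{\sigma}\cdot\nabla f_j(x',W')+O(M/\sigma).$$

Given $\zeta$, the centered vector $\gamma^i$ is independent of $(x,x',W',\theta')$. Also, $(x',W')$ is independent of $(\gamma^i,\theta^i)$ and has the law of $(x,W)$. Multiplying by $\gamma^i_j$ and taking expectations therefore gives

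$$\mathbb E_\zeta[\gamma^i_jf_j]=\frac1\sigma\,\mathbb E_\zeta[\gamma^i_j\theta^i]\cdot\mathbb E_\zeta\nabla f_j+O(M/\sigma).$$

Insert this in (6), use (5), and integrate by parts in $\zeta$. We obtain

$$\mathbb E[\zeta\cdot f]=\rho\,\mathbb E\operatorname{div}f+O\Big(\frac{NM}{r\sigma}\Big). \tag{7}$$

Given $\zeta$, the variable $W_j-\rho\zeta_j$ is centered with variance at most $N/\sigma^2$. The variance of $f_j$ is $O(NM^2)$, by item 3 and the Efron–Stein inequality. Hence

$$\mathbb E[(W-\rho\zeta)\cdot f]=O(NM/\sigma). \tag{8}$$

By (7) and (8),

$$\mathbb E[\operatorname{div}f-W\cdot f]=r^2\,\mathbb E\operatorname{div}f+O\Big(\frac{NM}{r\sigma}\Big).$$

Since $\mathbb E|W|\le C$, items 1 and 2 of Lemma 4 give

$$\mathbb E\big[\bar\psi(x)-\psi(x;F)\big]\le C\Big(r^2\Lambda\sigma+\frac{NM}{r\sigma}+\frac\Lambda\sigma\Big).$$

The first two terms equal $(\Lambda M^2N^2/\sigma)^{1/3}$ and the third is no larger. Lemma 1 concludes. □

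## 4. Examples with bounded exposure

Exposure is defined through the Bellman functions. We now give two conditions on the data that bound it independently of $N$ and $T$, and we use them to prove lower bounds.

### 4.1. Steerable units

Assume here that each $\xi^i$ is stagewise independent and that $L^i$ is a sum of stage costs $L^i_t$, each determined by the unit's history and by $w$ up to stage $t$.

Consider two copies of a unit, a *leader* and a *follower*. They start at stage $t$ from arbitrary histories, with the same past of $w$, and face the same noises afterwards. The follower observes the current control of the leader and may toss coins that the leader does not see. Quantities of the leader carry a tilde.

**Definition 2.** The unit is *steerable at cost $b$* if the follower always has an admissible non-anticipative rule such that, for every admissible non-anticipative leader,

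$$\mathbb E\sum_{s\ge t}\big(|L^i_s-\tilde L^i_s|+\Lambda|\theta^i_s-\tilde\theta^i_s|_1\big)\le b.$$

**Proposition 6.** *If every unit is steerable at cost $b$, the exposure is at most $2b$, whatever the recourse system.*

**Proof.** Let $x$ and $\tilde x$ differ in unit $i$, and let $\Delta$ be the past cost of this unit in $x$ minus its past cost in $\tilde x$. Starting from $(x,d)$, simulate a nearly optimal continuation from $(\tilde x,d)$. Copy all its controls except those of unit $i$, which acts as a follower, and let $y$ make up the difference in production. This shows that $\psi_t(x;d)-\psi_t(\tilde x;d)-\Delta\le b$. Exchanging $x$ and $\tilde x$ bounds the same expression below by $-b$. Finally, $\Delta$ does not depend on $d$. □

The following units, with $m=1$, are steerable.

*Reservoirs.* The unit holds $S_t=k_{t-1}+a_t$, with a random inflow $a_t\in[0,\bar a]$. It releases $\theta_t\in[0,1]$ and keeps $k_t\in[0,\bar k]$, subject to $\theta_t+k_t\le S_t$. The stage cost is a convex $\ell$-Lipschitz function of $\theta_t$, which may depend on $w$. This unit is convex.

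The follower takes $\theta_s=\min(\tilde\theta_s,S_s)$ and $k_s=\min(\tilde k_s,S_s-\theta_s)$. Then

$$(\tilde\theta_s-\theta_s)+(\tilde S_{s+1}-S_{s+1})\le(\tilde S_s-S_s)^+,$$

and both terms on the left are nonnegative. Summing over $s$ gives $b=(\ell+\Lambda)(\bar k+\bar a)$.

*Thermal units.* The unit is either off, or on with output in $[\underline\theta,1]$, where $\underline\theta\ge0$. Its minimum up and down times are at most $\tau$. Its stage cost is bounded by $\ell$ in absolute value and depends on $w$, on the output, and on the current and previous status. This allows start-up costs.

The follower shuts down as soon as it may and waits until it is free to start, which takes at most $2\tau$ stages. It then tosses a fair coin.

- On heads, it runs for $\tau$ stages. It succeeds if the leader is on at the last of them.
- On tails, it stays off for up to $\tau$ stages. It succeeds as soon as the leader is off.

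After a success, it has the status of the leader and is free to switch, so it can copy the leader forever. After a failure, it repeats the procedure. For any path of the leader at least one side of the coin succeeds. Hence $b=6\tau(2\ell+\Lambda)$.

### 4.2. Uncontrolled units

For uncontrolled sources, whose noises may have arbitrarily long memory, a condition on the recourse is enough.

**Proposition 7.** *Assume that $y$ is the only decision and that $L^0$ is continuously differentiable in $y$. Assume also that*

$$|\nabla L^0(y,w)-\nabla L^0(y',w)|_1\le\beta$$

*whenever $y$ and $y'$ differ at a single stage. Then the exposure is at most $2\beta$.*

**Proof.** Let $x$ and $x'$ differ in unit $i$. Couple their futures so that only the noise of this unit differs. Let $Y(d)$ and $Y'(d)$ be the resulting sequences $y$ when the current demand is $d$. The vector $E=Y(d)-Y'(d)$ does not depend on $d$, and $|E|_\infty\le2$. We have

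$$\psi_t(x;d)-\psi_t(x';d)=\mathbb E\int_0^1\nabla L^0\big(Y'(d)+\alpha E,w\big)\cdot E\,d\alpha.$$

Changing $d$ changes the argument of $\nabla L^0$ at stage $t$ only. □

### 4.3. Lower bounds

In the next construction the recourse contains a hidden stock. The demand moves this stock very little, whereas a persistent imbalance fills it steadily.

**Theorem 8.** *Let $m=1$ and $\sigma\ge680\sqrt N$. In each case below there are a horizon $T$ and a problem with $N$ convex units, a $\Lambda$-Lipschitz recourse, and i.i.d. demands with density at most $1/\sigma$, having the stated properties.*

1. *For any given $\kappa\in[4\Lambda,\Lambda\sigma/\sqrt N]$: the units are uncontrolled, the exposure is at most $\kappa$, and*
$$v-v(\mathcal G)\ge\frac{T}{3000}\sqrt{\frac{\Lambda\kappa}{\sigma}}\;N^{3/4}.$$
2. *The units are steerable at cost $4\Lambda$, and*
$$v-v(\mathcal G)\ge\frac{T}{2200}\,\Lambda\,\sigma^{-2/3}N^{5/6}.$$

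**Proof.** By scaling the costs we take $\Lambda=1$. Let $R\in[2\sqrt N,\sigma]$, to be chosen later, and set

$$a=\pi R\Big\lceil\frac{\sigma}{\pi R}\Big\rceil,\qquad A=a+\frac{\pi R}2,\qquad p=\frac R{20\sigma},\qquad T=\Big\lceil\frac{1600R^2}{N}\Big\rceil.$$

Then $\sigma\le a\le A\le6\sigma$ and $\sqrt T\le41R/\sqrt N$.

*Demand and recourse.* The demand has density $(1+\cos(s/R))/(2a)$ on $[-a,a]$.

Let $\varphi(s)=R\sin(s/R)$ on $[-A,A]$, extended by constants. Since $\cos(A/R)=0$, it is continuously differentiable, with $|\varphi|\le R$ and $|\varphi'|\le1$. Let $q(s)=s^2/(4A)$ on $[-A,A]$, extended by its tangents, so that $|q'|\le1/2$. Define

$$L^0(y)=\sum_tq(y_t)+p\,G\Big(\sum_t\varphi(y_t)\Big),\qquad G(s)=\sqrt{TR^2+s^2}.$$

The function $G$ is a supremum of affine functions with slopes $\alpha\in[-1,1]$. Each $q+\alpha p\varphi$ is convex, because $p/R\le1/(2A)$. Hence $L^0$ is convex. It is $1$-Lipschitz in each coordinate.

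*Units.* Unit $i$ draws a uniform sign $\xi^i_1$ at stage 1. Let $Z=\sum_i\xi^i_1$.

- In case 1, it produces $\xi^i_1$ at every stage, at no cost.
- In case 2, we put $u^i_0=\xi^i_1$. At stage $t$ it produces $u^i_{t-1}$, and it chooses $u^i_t\in[-1,1]$ at cost $|u^i_t-u^i_{t-1}|$. Copying the leader's controls steers it at cost $4$.

*Relaxed value.* Keeping all productions constant and taking $y_t=d_t$ satisfies (2) for $\mathcal G$. The variables $\varphi(d_t)$ are independent and centered, so

$$v(\mathcal G)\le T\,\mathbb Eq(d_1)+pR\sqrt{2T}. \tag{9}$$

*Exact value.* The function $\bar\varphi(z)=\mathbb E\varphi(d_1-z)$ is $1$-Lipschitz. Since $\mathbb E\cos(d_1/R)=1/2$, it equals $-\frac R2\sin(z/R)$ for $|z|\le\pi R/2$. Let $\alpha=-\operatorname{sign}(Z)$ if $|Z|\le\pi R/2$, and $\alpha=0$ otherwise. From $\mathbb EZ^2=N$ and $\mathbb EZ^4\le3N^2$ we get $\mathbb E|Z|\ge\sqrt{N/3}$. Therefore

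$$\mathbb E[\alpha\bar\varphi(Z)]\ge\frac1\pi\mathbb E\big[|Z|\,1_{|Z|\le\pi R/2}\big]\ge\frac1\pi\Big(\sqrt{\frac N3}-\frac{2N}{\pi R}\Big)\ge\frac{\sqrt N}{13}.$$

Consider a policy satisfying (1b), and let $Z_t=\sum_i\theta^i_t$. Then $y_t=d_t-Z_t$, and $(Z,Z_t)$ is independent of $d_t$. The function $z\mapsto\mathbb Eq(d_1-z)$ is even and convex, so $\mathbb Eq(y_t)\ge\mathbb Eq(d_1)$. As $G(s)\ge\alpha s$, we obtain

$$\mathbb EL^0(y)\ge T\,\mathbb Eq(d_1)+\frac{pT\sqrt N}{13}-p\sum_t\mathbb E|Z_t-Z|.$$

In case 1 the last sum vanishes. In case 2 each $|Z_t-Z|$ is at most the total cost of the units, so this cost compensates the last term provided that $pT\le1$. Comparing with (9), we then have

$$v-v(\mathcal G)\ge pT\sqrt N\Big(\frac1{13}-\frac{\sqrt2}{40}\Big)\ge\frac{TR\sqrt N}{500\,\sigma}. \tag{10}$$

*Case 1.* Choose $R^2=\kappa\sigma\sqrt N/34$, which gives $R\in[2\sqrt N,\sigma]$. Since $G''\le1/(R\sqrt T)$, Proposition 7 applies with $\beta=1+2p+2p\sqrt T$. The exposure is thus at most

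$$2+8p\sqrt T\le2+\frac{17R^2}{\sigma\sqrt N}=2+\frac\kappa2\le\kappa.$$

The claimed bound follows from (10).

*Case 2.* Choose $R^3=\sigma N/85$, which again gives $R\in[2\sqrt N,\sigma]$. Then $pT\le41^2R^3/(20\sigma N)\le1$, and the claimed bound follows from (10). □

**Remark 2.** In the range of item 1, Theorem 3 with $m=1$ and $\delta=0$ is sharp in $N$, $\sigma$, $\Lambda$ and $\kappa$, up to an absolute constant. Taking $\kappa=\Lambda\sigma/\sqrt N$ shows that, without a bound on the exposure, a bounded density does not improve (3). Both examples use oscillating densities and, when $\sigma$ is of order $N$, horizons that grow with $N$.

## 5. Consequences for dual approximate dynamic programming

DADP maximizes the dual function

$$D(\lambda)=\inf_{\text{policies}}\ \mathbb E\Big[L^0+\sum_iL^i+\sum_t\lambda_t\cdot\Big(y_t+\sum_i\theta^i_t-d_t\Big)\Big]$$

over multipliers $\lambda_t$ that are measurable with respect to an information variable. When $\lambda$ is $\mathcal G$-adapted, the infimum splits into one problem for each unit and one for the recourse. We first identify the limit of the method when this information is refined.

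**Proposition 9.** *We have $v(\mathcal G)=\max D(\lambda)$ over the bounded $\mathcal G$-adapted multipliers. Moreover, let $\mathcal B^n_t\subset\mathcal G_t$ Kudo-converge to $\mathcal G_t$ for each $t$, meaning that $\mathbb E[X\mid\mathcal B^n_t]\to\mathbb E[X\mid\mathcal G_t]$ in $L^1$ for all integrable $X$. Then $v(\mathcal B^n)\to v(\mathcal G)$.*

**Proof.** Given a policy, let $\eta_t=\mathbb E[y_t+\sum_i\theta^i_t-d_t\mid\mathcal G_t]$. Replace $u^0_t$ by $\mathbb E[u^0_t\mid\mathcal G_t]$ and $y_t$ by $\mathbb E[y_t\mid\mathcal G_t]-\eta_t$. For $\mathcal F_t$-measurable variables, conditioning on $\mathcal G_t$ is the same as conditioning on $\mathcal G_T$. We therefore obtain a policy satisfying (2) for $\mathcal G$, and Jensen's inequality shows that the cost increases by at most $\Lambda\sum_t\mathbb E|\eta_t|_1$.

Consequently $v(\mathcal G)$ is the infimum over policies of the maximum of the Lagrangian over the $\mathcal G$-adapted $\lambda$ with $|\lambda_t|_\infty\le\Lambda$. This set is convex and weak\* compact, and the Lagrangian is affine and continuous on it. Any two policies can be mixed by means of $\omega^0$. Fan's minimax theorem [10] then allows the infimum and the maximum to be exchanged, and gives $\lambda^*$ with $D(\lambda^*)=v(\mathcal G)$. Weak duality shows that $\lambda^*$ is a maximizer among all bounded adapted multipliers.

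Each coordinate of the constraint is bounded by $2N$. With $\lambda^n_t=\mathbb E[\lambda^*_t\mid\mathcal B^n_t]$, we get

$$v(\mathcal G)\ge v(\mathcal B^n)\ge D(\lambda^n)\ge v(\mathcal G)-2N\sum_t\mathbb E|\lambda^n_t-\lambda^*_t|_1,$$

and the last sum tends to $0$. □

**Corollary 10.** *Consider $N$ reservoirs and thermal units as in Section 4.1, with uniformly bounded parameters and one balance constraint per stage. Let the common noise and the recourse be arbitrary within the model of Section 2. Let $\mathcal B^n$ be as in Proposition 9, and fix $s>0$.*

1. *If all units are reservoirs and the densities of the $d_t$ are at most $1/(sN)$, then*
$$\lim_n\big(v-v(\mathcal B^n)\big)\le K\,TN^{1/4}.$$
2. *If $d_t\sim\mathcal N(0,s^2N^2)$, then*
$$\lim_n\big(v-v(\mathcal B^n)\big)\le K\,TN^{1/3}.$$
*In the absence of private noise, the Lagrangian duality gap of this stochastic unit commitment problem satisfies the same bound.*

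*The constant $K$ depends only on $s$, $\Lambda$, $\ell$, $\bar a$, $\bar k$ and $\tau$.*

**Proof.** Proposition 6 bounds the exposure and Proposition 9 identifies the limit. Theorems 3 and 5 give the estimates. □

**Remark 3.** These results concern optimal values. They do not provide an efficient algorithm for the corresponding feasible policy, and they do not bound the memory of the information process. Two exponents remain open for $\sigma$ of order $N$. For steerable convex units with densities $O(1/N)$, the worst-case exponent lies between $1/6$ and $1/4$. For nonconvex units with Gaussian demand, we do not know whether $1/3$ can be lowered.
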